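# A critical spike rate for trajectory estimation from finitely many cells

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether finitely many Poisson cells with fixed, bounded tuning curves can keep track of an animal that wanders forever through $\mathbb R^m$. The motion is either Brownian or has a stable, nondegenerate Gauss–Markov velocity. The tuning curves are quasi-periodic, smooth and positive, they embed the torus of phases, and their periods satisfy a Diophantine condition. Two grid modules with scale ratio $\sqrt2$ provide an example. We prove that there is a critical spike rate, neither zero nor infinite. Above it, the optimal causal mean square error is bounded for all time, so that $m+2$ cells can cover the whole of $\mathbb R^m$. Below it the error is unbounded, and at sufficiently low rates it grows linearly in time. For Brownian motion, the Kalman–Bucy variance computed from the Fisher information gives the long-time error to leading order at high rates, but it misses the transition.

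*Keywords:* Place cells; Grid cells; Poisson processes; Nonlinear filtering; Theta functions; Phase transition

## 1. Introduction

This paper concerns the distance and time over which a finite population of cells can represent a trajectory. Twum-Danso and Brockett (2001) studied the limits of decoding for a Gauss–Markov motion observed by an infinite lattice of Gaussian place cells. They used a theta function identity to replace the total rate by a constant, obtained a Gaussian conditional density, and matched the result to an additive noise model. In that setting, wherever the animal goes, there are new cells waiting for it. A finite population must reuse its cells, and distant places then produce nearly identical firing rates.

Grid cells are reused in this way (Hafting et al., 2005). They form modules whose periods have ratios near 1.42 (Stensola et al., 2012). For a static position, the range of such a code can grow exponentially with the number of modules (Fiete, Burak & Brookings, 2008; Sreenivasan & Fiete, 2011). At a fixed noise level the range is finite, and it is governed by Diophantine approximation (Vágó & Ujfalussy, 2018). Mosheiff, Agmon, Moriel and Burak (2017) optimized a nested code for a moving animal, taking the range to be the largest period. One can go further by following the phase continuously (Yao & Yoon, 2025), but noise makes such a decoder slip by a period from time to time. The question is whether the spikes contain enough information to undo these slips as fast as they occur.

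Our results differ from this literature in two ways. Both hold under the assumptions of Sections 2 and 3.

1. At a sufficiently high, finite spike rate, the range is infinite. The error stays bounded for all time, with no landmarks and no separate velocity signal.
2. At a sufficiently low, positive spike rate, every decoder loses the animal at a diffusive rate. This happens even though the tuning curves distinguish all points of space and the Fisher information is bounded below.

To our knowledge neither fact was known. Related transitions occur in other problems. Garban and Sepúlveda (2020) proved one for a two-dimensional Gaussian free field observed modulo one, and Rebeschini and van Handel (2015) proved one for infinite-dimensional filters. McCulloch and Nahum (2026) studied a diffusing target with a sensor at every site, by renormalization and simulation. In their model optimal tracking succeeds at every signal strength in dimensions one and two. Sahai and Mitter (2006) showed how to follow unstable processes across a noisy channel, using encoders that have memory or vary in time. Tuning curves do neither.

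Sections 2 and 3 give the models and the main theorem. Sections 4 and 5 treat high and low rates for Brownian motion, and Section 6 makes the comparison with additive noise. Section 7 extends the transition to motion with a velocity. Two supporting arguments are in the appendices.

## 2. Models for the movement

Let $w$ be a standard Wiener process. The position $x(t)\in\mathbb R^m$ follows either the *Brownian model*
$$\dot x=\dot w$$
or the *velocity model*
$$\dot x=Hv,\qquad \dot v=Av+B\dot w .$$
In the second case, the eigenvalues of $A$ have negative real parts, $(A,B)$ is controllable, $HA^{-1}B$ has rank $m$, and $v$ is stationary. An Ornstein–Uhlenbeck velocity is the simplest example.

In both models, $x(0)$ is independent of the subsequent displacements and $E|x(0)|^2<\infty$. Without observations, the variance of $x(t)$ grows linearly.

## 3. Finite population models for measurement

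We take the measurement space to be the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with $d>m$. Let $C$ be a $d\times m$ matrix of rank $m$, and call $\theta(t)=Cx(t)\bmod\mathbb Z^d$ the *phase*. Write $P$ for the orthogonal projection onto the range of $C$, and put $Q=I-P$.

**Definitions.** A *population* is a $C^\infty$ embedding
$$f=(f_1,\dots,f_r):\mathbb T^d\to(0,\infty)^r .$$
Thus $f$ and its derivative are one-to-one. Given the path, the spike counts $N_1,\dots,N_r$ are independent Poisson counters with rates $af_k(\theta(t))$. The gain $a>0$ sets the spike rate. The *optimal error* is
$$e(a,t)=E\big|x(t)-E[x(t)\mid N(s),\ s\le t]\big|^2 .$$
The matrix $C$ is *Diophantine* if there are $\gamma>0$ and an integer $\tau\ge1$ such that
$$|C^Tn|\ge\gamma|n|^{-\tau},\qquad |Qn|\ge\gamma|n|^{-\tau}\qquad(0\ne n\in\mathbb Z^d).\tag{1}$$
Almost every $C$ is Diophantine, by the Borel–Cantelli lemma.

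**Examples.** On the line, take $C=(1,1/\sqrt2)^T$ and the four cells $2+\cos2\pi\theta_j$, $2+\sin2\pi\theta_j$, $j=1,2$. Then (1) holds with $\tau=1$.

In the plane, let $C_0^{-1}\mathbb Z^2$ be a hexagonal lattice, and form $C$ by stacking $C_0$ and $C_0/\sqrt2$. Again $\tau=1$. Each of the two modules may consist of finitely many translates of a periodized Gaussian field. Such translates span a dense subspace of $C^1(\mathbb T^2)$, so a finite number of them give an embedding.

Finally, $\mathbb T^{m+1}$ embeds in $\mathbb R^{m+2}$, so there are populations with $m+2$ cells.

The Fisher information per unit time and unit gain is the positive definite matrix
$$J(\theta)=\sum_kf_k(\theta)\zeta_k(\theta)\zeta_k(\theta)^T,\qquad \zeta_k=C^T\nabla\log f_k .$$
Throughout, $K$ and $c$ are positive constants that may change from line to line. They depend only on $f$, $C$ and the coefficients of the movement model.

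**Theorem 1.** *Let $f$ be a population and let $C$ be Diophantine. For either movement model there is $a_c\in(0,\infty)$ such that*
$$\sup_te(a,t)<\infty\quad\text{if }a>a_c,\qquad \sup_te(a,t)=\infty\quad\text{if }a<a_c .$$
*For all sufficiently small $a$, we have $\liminf_{t\to\infty}e(a,t)/t>0$.*

*For the Brownian model, moreover,*
$$e(a,t)\ge(1-Ka)\,mt\qquad(a\text{ small},\ t\ge1),\tag{2}$$
*and both the upper and lower limits of $e(a,t)$ as $t\to\infty$ equal*
$$\frac{1+o(1)}{\sqrt a}\int_{\mathbb T^d}\operatorname{tr}J(\theta)^{-1/2}\,d\theta\qquad(a\to\infty).\tag{3}$$

**Remark 1.** A decoder that knows $x(0)$ and ignores the spikes has error $mt$ in the Brownian model. By (2), sparse spiking removes only a small fraction of this error.

**Remark 2.** We do not compute $a_c$ or decide what happens at $a_c$. Linear growth is proved for small $a$, and we do not know whether it holds for every $a<a_c$. Our upper and lower bounds on $a_c$ do not depend on the law of $x(0)$.

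Randomly deleting spikes lowers the gain, so $e(a,t)$ is nonincreasing in $a$. The existence of $a_c$ therefore follows from boundedness at large $a$ and unboundedness at small $a$.

## 4. Reconstruction I: high rates

In Sections 4–6 the motion is Brownian. We write $\Pr_\theta$ for the law of the system started at an arbitrary phase $\theta\in\mathbb T^d$.

The phase moves only in the directions of $P$. Its transverse position can therefore be learned very accurately by averaging over time. By (1), high transverse accuracy rules out distant positions. The difficulty is that averaging requires us to follow the phase, and slips interrupt this. We resolve the difficulty one scale at a time.

**Lemma 1.** *For large $a$ there is an estimate, based on the spikes in $(0,1]$, that is within $a^{-1/5}$ of $\theta(1)$ except with $\Pr_\theta$-probability at most $\exp(-a^{1/20})$, for every $\theta$.*

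**Proof.** Count the spikes of each cell in the last $a^{-1/2}$ units of time and divide by $a^{1/2}$. Choose a phase whose image under $f$ is nearest to this vector.

Fix a small $\epsilon>0$. Gaussian and Poisson tail bounds show that, except with probability $Ke^{-ca^{1/10}}$, the phase moves by at most $\epsilon a^{-1/5}$ during the count, and each normalized count is within $\epsilon a^{-1/5}$ of its conditional mean. Since $f$ is bi-Lipschitz, the claim follows. ∎

**Lemma 2.** *Let $\phi$ be Lipschitz on $\mathbb T^d$. Let $z$ be Gaussian in $\mathbb R^m$ with covariance at least $csI$, where $s\ge1$. Then, for every $\theta$,*
$$\Big|E\phi(\theta+Cz)-\int\phi\Big|\le K\operatorname{Lip}(\phi)\,s^{-1/(4\tau)} .$$

**Proof.** Smoothing $\phi$ with a Gaussian of variance $s^{-1/(2\tau)}$ changes it by at most the stated amount. After smoothing, (1) bounds the contribution of the Fourier mode $n\ne0$ by
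$$K\operatorname{Lip}(\phi)\exp\big(-cs^{-1/(2\tau)}|n|^2-cs|n|^{-2\tau}\big).$$
The exponential is at most $\exp(-c\max(|n|,s^{1/(3\tau)})^{1/2})$. Its sum over $n$ decays faster than any power of $s$. ∎

Fix the exponents
$$q=\tau+1,\qquad p=4\tau(7q+2)+2q+2,\qquad \kappa=\frac1{2p+6},$$
and define the long, thin tubes
$$U_L=\{u\in\mathbb R^d:\ |Pu|\le L,\ |Qu|\le L^{-q}\}.$$
The second inequality in (1) gives
$$6U_L\cap\mathbb Z^d=\{0\}\qquad\text{for all large }L.\tag{4}$$

**Theorem 2.** *Let $a$ be sufficiently large. For every integer $L\ge1$ there is an estimate $\Phi_L$, based on the spikes in $(0,L^p]$, such that for every $\theta$,*
$$\Pr_\theta\big(\Phi_L-\theta(L^p)\notin U_L+\mathbb Z^d\big)\le e^{-L^\kappa}.$$

**Remark 3.** One value of $a$ serves for all $L$. The estimates are used only to bound the optimal error, and we do not propose them as a neural mechanism.

**Proof.** If $L^{5q}\le a$, apply Lemma 1 to the last unit of time. Otherwise put $\ell=\lfloor L^{1/(p+3)}\rfloor$ and suppose, by induction, that $\Phi_\ell$ has been constructed. Since $a<L^{5q}$, taking $a$ large makes both $L$ and $\ell$ large. None of the largeness requirements below depends on $a$.

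*Step 1: following the displacement.* For integers $\ell^p\le t\le L^p$, let $\hat\theta_t$ be $\Phi_\ell$ applied to the spikes in $(t-\ell^p,t]$. Call $t$ *good* if $\hat\theta_t-\theta(t)$ has a representative $\xi_t\in U_\ell$. All other integers in $[0,L^p]$ are *bad*, and for them we put $\xi_t=0$.

Let $\mathcal G$ be the event that there are at most $\ell^{p+1}$ bad times and that $|C(x(t)-x(t-1))|\le\ell$ for all integers $1\le t\le L^p$. If there are more than $\ell^{p+1}$ bad times, we can select $\ell$ of them whose windows are defined and disjoint. By the Markov property,
$$\Pr_\theta(\mathcal G^c)\le\big(L^pe^{-\ell^\kappa}\big)^\ell+KL^pe^{-c\ell^2}\le2e^{-\ell}.$$

Let $\delta_t$ be the representative of $\hat\theta_t-\hat\theta_{t-1}$ in $3U_\ell$, which is unique by (4). Put $\delta_t=0$ if there is none or if either estimate is undefined. The sum $W_t=\delta_1+\dots+\delta_t$ depends only on the spikes up to $t$. On $\mathcal G$, whenever $t-1$ and $t$ are both good,
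$$\delta_t=C(x(t)-x(t-1))+\xi_t-\xi_{t-1}.\tag{5}$$
At the remaining times, the $P$-components of the two sides differ by at most $6\ell$. Hence, on $\mathcal G$, for all integers $t,t'\in[0,L^p]$,
$$|P(W_t-W_{t'})-C(x(t)-x(t'))|\le2\ell+12\ell^{p+2}\le L/4.\tag{6}$$

*Step 2: averaging the transverse error.* The map $u\mapsto Qu$ on $U_\ell$ is 2-Lipschitz for the metric of the torus. Indeed, if $u,u'\in U_\ell$ and $0\ne n\in\mathbb Z^d$, then (4) gives
$$|u-u'-n|>\ell^{-q}\ge|Qu-Qu'|/2 .$$
Extend this map, one coordinate at a time, to a $K$-Lipschitz map $\chi$ from $\mathbb T^d$ to the range of $Q$. Put
$$Y_t=\chi(\hat\theta_t-\theta(t)),\qquad \phi(\theta)=E_\theta Y_{\ell^p},\qquad b=\int\phi .$$
Then $|Y_t|\le K$, and $Y_t=Q\xi_t$ at good times. The constant $b$ is determined by the model, so a decoder may use it.

Start two systems at $\theta$ and $\theta'$ with the same displacements. Their spikes on $(0,\ell^p]$ can be coupled to agree except with probability $Ka\ell^p\operatorname{dist}(\theta,\theta')$. Therefore
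$$\operatorname{Lip}(\phi)\le K(1+a\ell^p)\le KL^{5q+1}.$$

Set $s=L^{4\tau(7q+2)}$ and $M=L^{p-1}=sL^{2q+1}$. If $t'-t\ge\ell^p+s$, Lemma 2 shows that the conditional mean of $Y_{t'}$, given everything up to $t$, is within $KL^{-2q-1}$ of $b$. Among $M$ consecutive times, the other pairs form a fraction at most $4L^{-2q-1}$. Thus
$$E_\theta\Big|\frac1M\sum_{t=\ell^p+1}^{\ell^p+M}Y_t-b\Big|^2\le KL^{-2q-1}.\tag{7}$$

*Step 3: taking a vote.* Place $\ell$ disjoint blocks, each of length $\ell^p+M$ and with integer endpoints, in $(0,L^p]$. Let $I_j$ be the last $M$ integers of block $j$, and let $t_j=\max I_j$. Say that the block *succeeds* if every time in $I_j$ is good and the average of $Y_t$ over $I_j$ is within $L^{-q}/3$ of $b$.

By (7), the conditional probability of failure, given the past before the block, is at most $Me^{-\ell^\kappa}+K/L\le1/100$. The probability that at least half the blocks fail is therefore at most $2^\ell100^{-\ell/2}=5^{-\ell}$.

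From block $j$ form the estimate
$$\tilde\theta_j=\hat\theta_{t_j}+\frac1M\sum_{t\in I_j}Q(W_t-W_{t_j})-b+P(W_{L^p}-W_{t_j}).$$
Suppose that $\mathcal G$ holds and the block succeeds. Since $QC=0$, (5) gives $Q(W_t-W_{t_j})=Y_t-Q\xi_{t_j}$ for $t\in I_j$. So $\tilde\theta_j-\theta(L^p)$ is represented by
$$\Big[\frac1M\sum_{t\in I_j}Y_t-b\Big]+\Big[P\xi_{t_j}+P(W_{L^p}-W_{t_j})-C(x(L^p)-x(t_j))\Big].$$
By (6), this vector lies in $\frac13U_L$.

Let $\Phi_L$ be the first $\tilde\theta_i$ for which more than half of the $\tilde\theta_j$ lie in $\tilde\theta_i+\frac23U_L$ modulo $\mathbb Z^d$. Put $\Phi_L=0$ if there is none. If $\mathcal G$ holds and most blocks succeed, such an $i$ exists, and its majority contains a successful block. The error then lies in $U_L$. The total failure probability is at most $2e^{-\ell}+5^{-\ell}\le e^{-L^\kappa}$. ∎

To pass from phase to position we compare two samples from the conditional law, as Garban and Sepúlveda (2020) do for the free field. Given the spikes up to $t$, let $x'$ be a conditionally independent copy of the path on $[0,t]$. Then $(x',N)$ has the same law as $(x,N)$, and
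$$e(a,t)=\tfrac12E|x(t)-x'(t)|^2 .$$

**Corollary 1.** *Let $D=C(x(t)-x'(t))$. For large $a$,*
$$\limsup_{t\to\infty}E\big[|D|^2;\ |D|>2a^{-1/5}\big]\le1/a.\tag{8}$$
*In particular, $e(a,t)$ is bounded in $t$, and its upper limit is at most $Ka^{-2/5}$ for every initial law.*

**Proof.** Put $L=\lceil t^{1/p}\rceil$. An estimate computed from the spikes has the same guarantee for $x'$ as for $x$. We use this in three ranges of $|D|$.

By Lemma 1, $D$ is within $2a^{-1/5}$ of some $n\in\mathbb Z^d$, except with probability $2\exp(-a^{1/20})$. If $n\ne0$, then $QD=0$ and (1) force $|D|>R:=ca^{1/(5\tau)}$. The range $2a^{-1/5}<|D|\le R$ thus contributes at most $2R^2\exp(-a^{1/20})$.

Next let $R/4\le\ell<L$. Apply $\Phi_\ell$ to $(t-\ell^p,t]$. Except with probability $2e^{-\ell^\kappa}$, we have $D\in n+2U_\ell$ for some integer vector $n$. If also $|D|\le4\ell$, then (4) gives $n=0$, and so $|D|\le2\ell$. Hence
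$$\Pr(2\ell<|D|\le4\ell)\le2e^{-\ell^\kappa}.$$
The range $R<|D|\le2L$ therefore contributes at most $\sum_{\ell\ge R/4}32\ell^2e^{-\ell^\kappa}$. For large $a$, the first two contributions total less than $1/a$.

Finally let $D_0=C(x(0)-x'(0))$, and let $t$ be large. By (6), $PW_{\lfloor t\rfloor}$ estimates $C(x(t)-x(0))$ within $L/2$, except with probability $2e^{-L^\kappa}$. So $|D-D_0|\le L$ outside an event of probability at most $4e^{-L^\kappa}$. This event contributes $o(1)$ to $E|D|^2$ as $t\to\infty$, because $E|D-D_0|^4\le Kt^2$ and $|D_0|^2$ is uniformly integrable. Outside it, $|D|>2L$ implies $|D_0|\ge|D|/2>L$. The remaining contribution is at most $4E[|D_0|^2;|D_0|>L]$, which tends to zero. ∎

**Corollary 2.** *In the Brownian model, any array of Poisson cells, finite or infinite, whose total rate never exceeds $\lambda^*$ has lower limiting error at least $m/\lambda^*$. Any fixed population with Diophantine $C$ attains upper limiting error at most $K/\lambda^*$ under the same constraint, after its gain and periods are rescaled.*

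**Proof.** The spikes of any such array can be simulated from exact observations of $x$ at Poisson times of rate $\lambda^*$. The mean time since the last observation tends to $1/\lambda^*$, which gives the lower bound.

For the upper bound, fix a gain $a$ to which Corollary 1 applies. Replace $(C,a)$ by $(\beta C,\beta^2a)$, where $\beta^2a\max\sum_kf_k=\lambda^*$. Brownian scaling multiplies the bound on the limiting error by $\beta^{-2}$. ∎

## 5. Reconstruction II: low rates

We now bound the error of every decoder from below by a quantity that involves no spikes. The periodized Gaussian density of variance $s$ is the theta function
$$\vartheta_s(\theta)=\sum_{n\in\mathbb Z^d}e^{-2\pi^2s|n|^2}e^{2\pi in\cdot\theta}.$$
Call a finite product of such functions a *pin*. Say that a real function on $\mathbb T^d$ has *positive type* if its Fourier coefficients are nonnegative and summable. Every pin $\Theta$ has positive type and satisfies $\int\Theta\ge1$.

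Fix a horizon $t$. Let $\mathcal S=\{(t_i,\Theta_i)\}$ be a finite list of pins at times in $[0,t]$, and let $V$ have positive type. Write $\langle\cdot\rangle_{\mathcal S,V}$ for expectation with respect to the law of $w$ in $\mathbb R^m$, reweighted by
$$\prod_i\Theta_i(Cw(t_i))\ \exp\int_0^tV(Cw(u))\,du$$
and normalized.

**Lemma 3.** *Let $u,u',u''\in[0,t]$.*

*(a) Suppose that $Cw(t_i)$ is observed modulo $\mathbb Z^d$ with independent Gaussian errors of covariance $s_iI$. For all values of the observations, the conditional covariance of $w(u)$ has trace at least $\langle|w(u)|^2\rangle_{\mathcal S,0}$, where $\mathcal S=\{(t_i,\vartheta_{s_i})\}$.*

*(b) Let $F=|w(u)-w(u')|^2$, and let $\Theta$ have positive type and be evaluated at $Cw(u'')$. Under any $\langle\cdot\rangle_{\mathcal S,V}$,*
$$\langle F\Theta\rangle\le\langle F\rangle\langle\Theta\rangle,\qquad \langle\Theta\rangle\ge\int\Theta .$$

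Part (a) is a form of the inequality of Regev and Stephens-Davidowitz (2017). Part (b) is an inequality of the kind due to Ginibre (1970) and Fröhlich and Park (1978). Both are proved in Appendix B. By (b), adding a pin, or adding a function of positive type to $V$, can only decrease $\langle F\rangle$. In particular,
$$\langle|w(u)-w(u')|^2\rangle_{\mathcal S,V}\le m|u-u'|.\tag{9}$$

The next lemma removes the random observation times.

**Lemma 4.** *Let $\mathcal S$ consist of independent, identically distributed pins at the times of an independent Poisson process of rate $\lambda$. Suppose that their mean $G$ has summable Fourier coefficients. Then, for $u\le t$,*
$$E\langle|w(u)|^2\rangle_{\mathcal S,0}\ge\langle|w(u)|^2\rangle_{\emptyset,\lambda G}.$$

**Proof.** Let $F=|w(u)|^2$. For $0\le\mu\le\lambda$, put $\Psi(\mu)=E\langle F\rangle_{\mathcal S,\mu G}$, where the pins now arrive at rate $\lambda-\mu$. By (9), $\langle F\rangle$ and its derivative in $\mu$ are bounded uniformly in $\mathcal S$. We may therefore differentiate the Poisson series for $\Psi$ term by term.

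Differentiating the potential gives the covariance of $F$ with $\int_0^tG(Cw)$. Adding one pin $\Theta$ changes $\langle F\rangle$ by $(\langle F\Theta\rangle-\langle F\rangle\langle\Theta\rangle)/\langle\Theta\rangle$. Hence
$$\Psi'(\mu)=\int_0^tE\Big[\big(\langle F\Theta\rangle-\langle F\rangle\langle\Theta\rangle\big)\Big(1-\frac1{\langle\Theta\rangle}\Big)\Big]du',$$
where $\Theta$ is an independent pin evaluated at $Cw(u')$. By Lemma 3(b), the first factor is nonpositive and the second is nonnegative. So $\Psi(0)\ge\Psi(\lambda)$. ∎

It remains to show that a weak potential cannot confine the path. We use the submultiplicative norm
$$\|V\|_*=\sum_n|\hat V(n)|(1+|n|)^{3\tau+3}.$$

**Lemma 5.** *If $C$ is Diophantine and $\|V\|_*$ is sufficiently small, then*
$$\langle|w(u)|^2\rangle_{\emptyset,V}\ge(1-K\|V\|_*)\,mu\qquad(1\le u\le t).$$

The proof is in Appendix A.

**Theorem 3.** *There are a constant $g^*$ and a function $G$ of positive type with $\|G\|_*<\infty$, depending only on $f$ and $\tau$, such that in the Brownian model, for all $C$, $a$ and $t$,*
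$$e(a,t)\ \ge\ \frac{E\big[|w(t)|^2\exp\big(ag^*\int_0^tG(Cw(u))\,du\big)\big]}{E\exp\big(ag^*\int_0^tG(Cw(u))\,du\big)}.\tag{10}$$
*If $C$ is Diophantine, then (2) holds.*

**Remark 4.** The right side of (10) is governed by the quasi-periodic Schrödinger operator $\frac12\Delta+ag^*G(Cx)$. Such operators have extended ground states at weak coupling (Kozlov, 1983), and can have localized low-energy states at strong coupling (Fröhlich, Spencer & Wittwer, 1990). Theorem 1 is a counterpart of this contrast in filtering.

**Proof.** Choose an integer $j$ with $2j>3\tau+3+d$. Let $s$ have the gamma law of shape $j$ and scale $\beta$, and put $G=E\vartheta_s$. Then
$$\hat G(n)=(1+2\pi^2\beta|n|^2)^{-j},\qquad f_k=G*g_k,\qquad g_k=(1-\tfrac\beta2\Delta)^jf_k .$$
Fix $\beta$ so small that every $g_k$ is positive. Put $g^*=\max\sum_kg_k$ and $\lambda=ag^*$.

Consider the following observations. At Poisson times $t_i$ of rate $\lambda$, we are given an independent copy $s_i$ of $s$, together with
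$$y_i=Cx(t_i)+\sqrt{s_i}\,Z_i\pmod{\mathbb Z^d},\tag{11}$$
where the $Z_i$ are independent standard Gaussian vectors. Assign observation $i$ to cell $k$ with probability $g_k(y_i)/g^*$, and discard it with the remaining probability. Given the path, this produces independent Poisson counters of rates $a(G*g_k)(\theta(t))=af_k(\theta(t))$.

The spikes can thus be simulated from (11). The optimal error from (11), with $x(0)$ also revealed, is therefore at most $e(a,t)$. Lemmas 3(a) and 4 give (10), and Lemma 5 gives (2). ∎

An arithmetic hypothesis cannot simply be dropped from Theorem 1.

**Corollary 3.** *Fix a population $f$. For a dense $G_\delta$ set of matrices $C$, the error in the Brownian model is unbounded at every gain.*

**Proof.** If $C$ is rational, the potential in (10) is periodic. At every gain it has a positive periodic ground state $\psi$. For a unit vector $\nu$, there is a periodic $\eta$ solving $\nabla\cdot(\psi^2(\nu+\nabla\eta))=0$. The martingale argument at the end of Appendix A, with the ergodic theorem on the period cell, shows that the right side of (10) grows linearly, since $\int\psi^2|\nu+\nabla\eta|^2>0$.

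At fixed $t$, that right side is continuous in $C$. For positive integers $a$ and $n$, the set of $C$ for which it exceeds $n$ at some time is therefore open and dense. Apply Baire's theorem and monotonicity in $a$. ∎

## 6. Comparison with the Kalman–Bucy variance

Replace the spikes by a linear measurement in white noise with the same information rate $aJ$. The steady-state Riccati equation is $I-\Sigma\,aJ\,\Sigma=0$, so $\Sigma=(aJ)^{-1/2}$. This is finite for every $a>0$, and so cannot describe the error below $a_c$.

We now prove (3), which says that it is correct at high rates. The local calculation is in the spirit of small-noise filtering (Picard, 1986). Corollary 1 is what makes it valid over an infinite time. Put $h=a^{-2/5}$, and note that $\theta(t-h)$ becomes uniformly distributed as $t\to\infty$.

*Upper bound.* Let $\bar\theta$ be the estimate of $\theta(t-h)$ from Lemma 1. Let $\delta$ be the shortest representative of $\theta(t-h)-\bar\theta$. For $t-h\le s\le t$, put
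$$\delta(s)=\delta+C(x(s)-x(t-h)),\qquad \delta^*=\sup_s|\delta(s)|.$$
For each fixed $j$, the $L^j$ norm of $\delta^*$ is $O(a^{-1/5})$. Evaluating $f_k$, $\zeta_k$ and $J$ at $\bar\theta$, define
$$S=(aJ)^{1/2},\qquad \Lambda=J^{-1}\sum_k\zeta_k\nabla f_k^T,\qquad y(s)=\Lambda\delta(s).$$
Since $\Lambda C=I$, we have $dy=dx$. Estimate $y(t)$ by
$$\hat y=\int_{t-h}^tS^{-1}e^{-S(t-s)}\sum_k\zeta_k\,\big(dN_k(s)-af_k(\bar\theta)\,ds\big).$$

By Taylor's formula,
$$a\sum_k\zeta_k\big(f_k(\theta(s))-f_k(\bar\theta)\big)=S^2y(s)+O(a\delta^{*2}).$$
Integrating by parts, we obtain
$$\hat y-y(t)=-\int_{t-h}^te^{-S(t-s)}dw(s)+Z-e^{-Sh}y(t-h)+O(\delta^{*2}),$$
where $Z$ is the integral defining $\hat y$, taken against the compensated counters. The first two terms are orthogonal, and each has second moment at most $(\frac12+o(1))E\operatorname{tr}S^{-1}$. The last two have $L^2$ norm $O(a^{-2/5})=o(a^{-1/4})$.

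Define $\delta'(t)$ and $y'(t)$ in the same way from the conditional copy $x'$. If $|D|\le2a^{-1/5}$ and $|\delta(t)|,|\delta'(t)|\le\frac14$, then $\delta(t)-\delta'(t)-D$ is an integer vector of length less than one. It vanishes, and so $x(t)-x'(t)=y(t)-y'(t)$. By (8) and the moments of $\delta^*$, the complementary event contributes $O(1/a)$ to the limiting error. Since
$$\tfrac12E|y(t)-y'(t)|^2\le E|\hat y-y(t)|^2,$$
the upper bound in (3) follows.

*Lower bound.* We use the argument of Bobrovsky and Zakai (1976). Reveal, and condition on, everything up to $t-h$. Let $\nu$ be a unit eigenvector of $(aJ(\theta(t-h)))^{1/2}$, with eigenvalue $\sigma$. Put $\varphi(s)=(e^{-\sigma(t-s)}-e^{-\sigma h})\nu$ and
$$\Xi=\int_{t-h}^t\dot\varphi\cdot dw-\sum_k\int_{t-h}^t\varphi\cdot\zeta_k(\theta(s))\,\big(dN_k-af_k(\theta(s))\,ds\big).$$

Shift the path in the direction $\varphi$, holding the spikes fixed. Gaussian integration by parts gives
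$$E[\nu\cdot(x(t)-\hat x)\,\Xi]=1-e^{-\sigma h}$$
for every bounded estimate $\hat x$, and hence for every square-integrable one. Also,
$$E\Xi^2\le\frac\sigma2+\frac{\sigma^2+O(a\sqrt h)}{2\sigma}=(1+o(1))\sigma .$$
By the Cauchy–Schwarz inequality, the error in direction $\nu$ is at least $(1-o(1))/\sigma$. Summing over an orthonormal basis of eigenvectors and averaging proves (3). ∎

## 7. Motion with a velocity

We finish the proof of Theorem 1 by treating the velocity model. Three facts are needed.

* The supremum of $|v(u)-e^{Au}v(0)|$ over a unit interval has Gaussian tails, uniformly in the interval.
* Given $v(0)$, the law of $v(s)$ is within $K(1+|v(0)|)e^{-cs}$ of the stationary law in total variation.
* There are $c_0,t_0>0$ such that, given $v(0)$ and $v(s)$, the displacement is Gaussian with
$$\operatorname{Cov}\big(x(s)-x(0)\mid v(0),v(s)\big)\ge c_0^2(s-t_0)_+I.\tag{12}$$

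The first two are standard consequences of stability and controllability. For (12), write
$$x(s)-x(0)=HA^{-1}(v(s)-v(0))-HA^{-1}Bw(s).$$
Given $v(0)$, the covariance of $w(s)$ with $v(s)$ is bounded, and that of $v(s)$ is bounded below for $s\ge1$. The conditional covariance of $w(s)$ is therefore $sI-O(1)$, and the rank assumption gives (12).

*High rates.* We claim that Theorem 2 holds for all initial states with $|v(0)|\le L$. The proof of Lemma 1 works when $|v(0)|\le a^{1/10}$, which covers the case $L^{5q}\le a$.

In the inductive step, first wait for time $\ell$. The velocity is then at most $\sqrt\ell$, except with probability $Ke^{-c\ell}$. Run the construction on the remaining interval, which still has room for the $\ell$ blocks, with two changes.

First, add to $\mathcal G$ the requirement that $|v(t)|\le\ell$ at all integer times. This costs $KL^pe^{-c\ell^2}$. When bounding the probabilities of bad times and failed blocks, count only windows and blocks that begin with $|v|\le\ell$. On $\mathcal G$ there are no others. The induction hypothesis and the Markov property of $(\theta,v)$ then apply as before.

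Second, in Step 2 the function $\phi$ now depends on $(\theta,v)$. It is bounded, and the same coupling bounds its Lipschitz constant in $\theta$, uniformly in $v$. Let $b$ be its average over uniform phase and stationary velocity. Condition on the terminal velocity, apply Lemma 2 with (12), and then use the total variation bound. This gives (7) for a block that begins with $|v|\le\ell$.

The total failure probability is at most $Ke^{-c\ell}\le e^{-L^\kappa}$, which proves the claim.

In Corollary 1 the velocity is stationary. The restrictions on it cost $Ke^{-ca^{1/5}}$ in the first range and $Ke^{-c\ell^2}$ at scale $\ell$ in the second. In the third range we run Step 1 from time zero, on the event $|v(0)|\le\sqrt\ell$ with $\ell=\lfloor L^{1/(p+3)}\rfloor$, at a cost $Ke^{-c\ell}$. None of these terms affects (8), so the error is bounded for large $a$.

*Low rates.* Replace the spikes by the observations (11). Reveal $x(0)$, and reveal the velocity at $0$, at $t$ and at every observation time in between. The displacements over successive gaps are then independent Gaussian vectors with known means. By (12), the displacement over a gap of length $s$ can be written as $c_0$ times a Wiener increment of duration $(s-t_0)_+$, plus an independent Gaussian vector. Reveal these last vectors too.

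Let $T(u)$ be the measure of the set of times in $[t_0,u]$ with no observation in the preceding $t_0$ units. What remains is to estimate $c_0z(T(t))$ from noisy observations of $c_0Cz(T(t_i))$ modulo $\mathbb Z^d$. Here $z$ is a Wiener process independent of the times and variances.

On the clock $T$, observations arrive in independent batches at Poisson rate $\lambda$. A possible batch at clock time zero carries no information. A batch has more than $k$ members with probability $\epsilon^k$, where $\epsilon=1-e^{-\lambda t_0}$. Each batch gives a pin, with mean
$$G_1=\sum_{k\ge1}(1-\epsilon)\epsilon^{k-1}G^k .$$
For small $\lambda$ we have $\|G_1\|_*\le2\|G\|_*$.

Apply Lemma 3(a) with the Diophantine matrix $c_0C$. Then enlarge the list of pins to the list $\mathcal S$ of all batches with clock time at most $t$. By Lemma 3(b), this can only lower the bound. With $u=e^{-\lambda t_0}t$, (9) gives
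$$c_0^{-2}e(a,t)\ge E\langle|z(T(t))|^2\rangle_{\mathcal S,0}\ge\tfrac12E\langle|z(u)|^2\rangle_{\mathcal S,0}-mE|T(t)-u| .$$
The last term is $O(\sqrt t)$, because $T$ is the integral of a stationary indicator with mean $e^{-\lambda t_0}$ and finite range of dependence. For small $a$ and large $t$, Lemmas 4 and 5 bound the first term below by $mu/4$. The error therefore grows linearly, and Theorem 1 is proved. ∎

## Appendix A. A positive ground state

We prove Lemma 5. Quasi-periodic ground states at weak coupling go back to Kozlov (1983). We include a Newton iteration of Kolmogorov–Moser type that gives the bounds we need.

Write $\nabla_C=C^T\nabla$ and $\epsilon=\|V\|_*$. For functions and vector fields on $\mathbb T^d$, use the submultiplicative norms
$$\|g\|_\alpha=\sum_n|\hat g(n)|(1+|n|)^{\tau+2}e^{\alpha|n|},\qquad\alpha\ge0.$$
By (1), dividing the nonzero modes by $|C^Tn|$ costs a factor $K\delta^{-\tau}$ if $\alpha$ is reduced by $\delta$.

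*A linear equation.* Suppose that $\|\rho-1\|_\alpha\le\frac12$, and let $F$ be a vector field. Let $\Pi$ project the $n$-th Fourier coefficient onto the direction $C^Tn$ and delete the constant mode. Since $\Pi$ has norm at most one, the equation $X=-\Pi(F+(\rho-1)X)$ has a solution with $\|X\|_\alpha\le2\|F\|_\alpha$. We have $X=\Pi X$, so $X=\nabla_C\eta$ for some $\eta$ of mean zero. Also $\Pi(\rho X+F)=0$. Thus
$$\nabla_C\cdot(\rho\nabla_C\eta+F)=0,\qquad\|\nabla_C\eta\|_\alpha\le2\|F\|_\alpha.\tag{A1}$$

*The iteration.* Put $\alpha_j=2^{-j}$. Let $V_j$ be the part of $V$ with $2^j\le1+|n|<2^{j+1}$, so that $\|V_j\|_{\alpha_j}\le8\epsilon2^{-j(2\tau+1)}$. We construct real functions $\phi_j$, $R_j$ and constants $E_j$ such that
$$\tfrac12\nabla_C\cdot\nabla_C\phi_j+\tfrac12|\nabla_C\phi_j|^2+\sum_{i\le j}V_i=E_j+R_j,\qquad\|R_j\|_{\alpha_j}\le16\epsilon2^{-j(2\tau+1)}.\tag{A2}$$

Start with $\phi_0=0$, $E_0=0$ and $R_0=V_0$. At stage $j$, put $\rho_j=e^{2\phi_j}$ and $b_j=\int\rho_jR_j/\int\rho_j$. The function $2\rho_j(R_j-b_j)$ has mean zero. It therefore equals $\nabla_C\cdot F$ for a field with $\|F\|_{3\alpha_j/4}\le K2^{j\tau}\|R_j\|_{\alpha_j}$. By (A1) there is $\eta_j$ with
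$$\tfrac12\nabla_C\cdot\nabla_C\eta_j+\nabla_C\phi_j\cdot\nabla_C\eta_j=b_j-R_j,$$
$$\|\nabla_C\eta_j\|_{3\alpha_j/4}\le K\epsilon2^{-j(\tau+1)},\qquad\|\eta_j\|_{\alpha_{j+1}}\le K\epsilon2^{-j}.$$
Set
$$\phi_{j+1}=\phi_j+\eta_j,\qquad E_{j+1}=E_j+b_j,\qquad R_{j+1}=\tfrac12|\nabla_C\eta_j|^2+V_{j+1}.$$
The identity in (A2) persists. So does the bound when $\epsilon$ is small, since the quadratic term has norm at most $K\epsilon^22^{-j(2\tau+2)}$. Also $\|\phi_j\|_{\alpha_j}\le K\epsilon$ uniformly in $j$, which keeps $\|\rho_j-1\|_{\alpha_j}\le\frac12$.

The $\phi_j$ converge in $C^2$ to a function $\phi$ with $\|\phi\|_0\le K\epsilon$. The function $\psi(x)=e^{\phi(Cx)}$ then satisfies
$$\tfrac12\Delta\psi+V(Cx)\psi=E_\infty\psi,\qquad e^{-K\epsilon}\le\psi\le e^{K\epsilon}.$$

*Diffusion.* Let $E^\psi$ refer to the process $\dot z=\nabla\log\psi(z)+\dot w$ with $z(0)=0$. By Girsanov's theorem,
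$$\langle|w(u)|^2\rangle_{\emptyset,V}=\frac{E^\psi[|z(u)|^2/\psi(z(t))]}{E^\psi[1/\psi(z(t))]}\ge\frac{\inf\psi}{\sup\psi}\,E^\psi|z(u)|^2 .$$
For a unit vector $\nu$, apply (A1) with $\alpha=0$, $\rho=e^{2\phi}$ and $F=(\rho-1)\nu$. The polynomial weight in the norm ensures that the solution $\eta$ is $C^2$, with $|\eta|+|\nabla_C\eta|\le K\epsilon$.

Since $\nabla_C\cdot(\rho(\nu+\nabla_C\eta))=0$, the process $\nu\cdot z+\eta(Cz)$ is a martingale. Its quadratic variation grows at rate $|\nu+\nabla_C\eta|^2\ge(1-K\epsilon)^2$. Hence $E^\psi(\nu\cdot z(u))^2\ge(1-K\epsilon)u$ for $u\ge1$. Summing over an orthonormal basis proves Lemma 5. ∎

## Appendix B. Theta function inequalities

We prove Lemma 3. In the product of two theta series, change variables to the sum and difference of the indices, which have the same parity. This gives
$$\vartheta_s(\alpha+\beta)\vartheta_s(\alpha-\beta)=\sum_{k\in\{0,1\}^d}\vartheta_{s,k}(\alpha)\vartheta_{s,k}(\beta),\tag{B1}$$
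where
$$\vartheta_{s,k}(\alpha)=\sum_{n\in k+2\mathbb Z^d}e^{-\pi^2s|n|^2}\cos2\pi n\cdot\alpha .$$
We also use the fact that, if $w$ and $w'$ are independent Wiener processes, then $w_\pm=(w\pm w')/2$ are independent and identically distributed.

**Proof of (a).** For $y=(y_i)$, put $Z(y)=E\prod_i\vartheta_{s_i}(Cw(t_i)-y_i)$. This function is smooth, positive and even. Writing a product of two such expectations in terms of $w_\pm$ and using (B1), we get
$$Z(y+y')Z(y-y')=\Gamma(y)\cdot\Gamma(y')$$
for a real vector-valued function $\Gamma$. In particular, $|\Gamma(y)|^2=Z(2y)Z(0)$. Since $Z(y)Z(y')=\Gamma(\frac{y+y'}2)\cdot\Gamma(\frac{y-y'}2)$, the Cauchy–Schwarz inequality yields
$$Z(y)^2Z(y')^2\le Z(0)^2Z(y+y')Z(y-y').$$
Taking logarithms and expanding to second order at $y'=0$ gives $\nabla^2\log Z(y)\ge\nabla^2\log Z(0)$.

Let $\nu$ be a unit vector, and put $\xi_i=\min(t_i,u)C\nu$. By the Cameron–Martin formula,
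$$E[e^{\mu\nu\cdot w(u)}\mid y]=e^{\mu^2u/2}\,Z(y-\mu\xi)/Z(y).$$
The conditional variance of $\nu\cdot w(u)$ is therefore $u+\xi^T\nabla^2\log Z(y)\,\xi$. It is smallest at $y=0$, where it equals $\langle(\nu\cdot w(u))^2\rangle_{\mathcal S,0}$. Sum over an orthonormal basis. ∎

**Proof of (b).** Positive semidefinite kernels in $(w_+,w_-)$ are closed under sums, products and exponentials. Those that arise below have nonnegative expectation, since $w_\pm$ are independent and identically distributed and the kernels are integrable on the diagonal. For $g$ of positive type,
$$g(\alpha+\beta)+g(\alpha-\beta)=2\sum_n\hat g(n)\cos(2\pi n\cdot\alpha)\cos(2\pi n\cdot\beta),$$
$$g(\alpha-\beta)-g(\alpha+\beta)=2\sum_n\hat g(n)\sin(2\pi n\cdot\alpha)\sin(2\pi n\cdot\beta).$$
By (B1) and the first identity, the product of the weights of $w$ and $w'$ is a positive semidefinite kernel. Use primes for quantities evaluated on $w'$. The functions $\Theta'-\Theta$ and $\Theta+\Theta'-2\int\Theta$ are also positive semidefinite kernels, as is
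$$F-F'=4\,(w_+(u)-w_+(u'))\cdot(w_-(u)-w_-(u')).$$
Multiply the product of the weights by $(F-F')(\Theta'-\Theta)$ and take expectations. This gives the first inequality. Multiplying instead by $\Theta+\Theta'-2\int\Theta$ gives the second. ∎

## References

Bobrovsky, B. Z., & Zakai, M. (1976). A lower bound on the estimation error for certain diffusion processes. *IEEE Trans. Information Theory*, 22, 45–52.

Fiete, I. R., Burak, Y., & Brookings, T. (2008). What grid cells convey about rat location. *J. Neurosci.*, 28, 6858–6871.

Fröhlich, J., & Park, Y. M. (1978). Correlation inequalities and the thermodynamic limit for classical and quantum continuous systems. *Commun. Math. Phys.*, 59, 235–266.

Fröhlich, J., Spencer, T., & Wittwer, P. (1990). Localization for a class of one dimensional quasi-periodic Schrödinger operators. *Commun. Math. Phys.*, 132, 5–25.

Garban, C., & Sepúlveda, A. (2020). Statistical reconstruction of the Gaussian free field and KT transition. arXiv:2002.12284.

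Ginibre, J. (1970). General formulation of Griffiths' inequalities. *Commun. Math. Phys.*, 16, 310–328.

Hafting, T., Fyhn, M., Molden, S., Moser, M.-B., & Moser, E. I. (2005). Microstructure of a spatial map in the entorhinal cortex. *Nature*, 436, 801–806.

Kozlov, S. M. (1983). Ground states of quasiperiodic operators. *Dokl. Akad. Nauk SSSR*, 271, 532–536.

McCulloch, E., & Nahum, A. (2026). Bayesian tracking of a diffusing target in two and three dimensions. arXiv:2609.00144.

Mosheiff, N., Agmon, H., Moriel, A., & Burak, Y. (2017). An efficient coding theory for a dynamic trajectory predicts non-uniform allocation of entorhinal grid cells to modules. *PLoS Comput. Biol.*, 13, e1005597.

Picard, J. (1986). Nonlinear filtering of one-dimensional diffusions in the case of a high signal-to-noise ratio. *SIAM J. Appl. Math.*, 46, 1098–1125.

Rebeschini, P., & van Handel, R. (2015). Phase transitions in nonlinear filtering. *Electron. J. Probab.*, 20. arXiv:1401.6450.

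Regev, O., & Stephens-Davidowitz, N. (2017). An inequality for Gaussians on lattices. *SIAM J. Discrete Math.*, 31, 749–757.

Sahai, A., & Mitter, S. (2006). The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link. Part I: scalar systems. *IEEE Trans. Information Theory*, 52, 3369–3395.

Sreenivasan, S., & Fiete, I. (2011). Grid cells generate an analog error-correcting code for singularly precise neural computation. *Nature Neurosci.*, 14, 1330–1337.

Stensola, H., Stensola, T., Solstad, T., Frøland, K., Moser, M.-B., & Moser, E. I. (2012). The entorhinal grid map is discretized. *Nature*, 492, 72–78.

Twum-Danso, N., & Brockett, R. (2001). Trajectory estimation from place cell data. *Neural Networks*, 14, 835–844.

Vágó, L., & Ujfalussy, B. B. (2018). Robust and efficient coding with grid cells. *PLoS Comput. Biol.*, 14, e1005922.

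Yao, Y. J., & Yoon, I. H. R. (2025). Topological decoding of grid cell activity via path lifting to covering spaces. arXiv:2510.16216.
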